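# A near-optimal count-based upper bound for BDeu local scores when the child has a fixed number of values

Claude

*Autonomous unpublished manuscript*

**Abstract.** An upper bound is derived on the BDeu log local scores of all parent sets lying between two sets $L\subseteq U$. It equals the maximised log-likelihood for $U$ minus a penalty. This penalty is at least $1-\varepsilon$ times that of any valid bound which uses only the prior weight of an instantiation of $L$ and the counts for $U$ grouped by $L$. When $\varepsilon$, the equivalent sample size and the number $r$ of child values are fixed, the bound is computed deterministically from $N$ records in $O(N\log N)$ real operations. There are datasets on which its penalty is $\Omega(N^{(r-1)/(r+1)})$ while that of Correia, Cussens and de Campos is $O(\log N)$. If $r$ is part of the input, no polynomial-time approximation scheme for the best penalty exists unless P = NP.

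## 1 BDeu local scores as partition costs

Consider $N\ge2$ complete discrete records, a child variable $i$ with $r\ge2$ values, and an equivalent sample size $\alpha>0$. For a count vector $n\in\mathbb N^r$ with total $|n|$, and for $a>0$, put

$$h_a(n)=\log\frac{\Gamma(a)}{\Gamma(|n|+a)}+\sum_{k=1}^r\log\frac{\Gamma(n_k+a/r)}{\Gamma(a/r)}=\log \mathbb E\prod_k\theta_k^{n_k},\tag{1}$$

where $\theta\sim\mathrm{Dirichlet}(a/r,\dots,a/r)$. Let a parent set $W$ have $q_i(W)$ joint instantiations. Its BDeu log local score $z_i(W)$ is the sum of $h_{\alpha/q_i(W)}(n)$ over their vectors $n$ of child counts.

Fix sets $L\subseteq U$ of possible parents and put $a_0=\alpha/q_i(L)$. An *atom* is an instantiation $u$ of $U$ that occurs in the data. It has child counts $n_u$, weight $w_u=|n_u|$ and proportions $p_u=n_u/w_u$. Let $A_j$ be the set of atoms extending the $j$th observed instantiation of $L$, and let $N_j$ be their total weight.

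Put $\ell(n)=\sum_kn_k\log(n_k/|n|)$. Then $\sum_u\ell(n_u)=-NH(i|U)$, where $H$ is empirical conditional entropy. For a set $B$ of atoms write $n_B=\sum_{u\in B}n_u$ and $p_B=n_B/|n_B|$, and define its *cost* by

$$c_a(B)=\sum_{u\in B}\ell(n_u)-h_a(n_B).\tag{2}$$

Let $C_a(X,K)$ be the least total cost of a partition of $X$ into at most $K$ blocks.

Suppose $L\subseteq W\subseteq U$. Then $W$ partitions each $A_j$ into at most $K=q_i(W)/q_i(L)$ blocks, which are scored with $a=a_0/K$. Hence

$$z_i(W)\le-NH(i|U)-\Delta,\qquad \Delta=\inf_{K\ge1}\Delta_K,\qquad \Delta_K=\sum_jC_{a_0/K}(A_j,K).\tag{3}$$

Call an upper bound on $\max_{L\subseteq W\subseteq U}z_i(W)$ *count-based* if it holds for all datasets and depends only on $a_0$ and the lists $(n_u)_{u\in A_j}$. Such a bound does not see the individual variables of $U\setminus L$ or their numbers of values. Its *penalty* is the amount by which it lies below $-NH(i|U)$.

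No count-based penalty exceeds $\Delta$. Given $K$ and partitions attaining $\Delta_K$, replace $U\setminus L$ by a variable naming the atom and, if $K>1$, a $K$-valued variable naming its block. The lists are unchanged, and some $W$ now scores exactly $-NH(i|U)-\Delta_K$.

Inequality (3) only restates the definitions. The difficulty is that $\Delta$ is an optimum over exponentially many partitions.

## 2 Earlier bounds and their use in pruning

A parent set which is outscored by one of its subsets occurs in no optimal network [16]. So if a subset of $L$ outscores an upper bound for the interval from $L$ to $U$, the whole interval can be discarded.

Let $q^{(+)}(L)$ and $s^{(+)}(L)$ be the numbers of observed instantiations of $L$ and of $L\cup\{i\}$. The bound going back to de Campos and Ji [11], in the form recorded in [8], is $-s^{(+)}(L)\log r$.

Cussens [9] used Alzer's inequality [1] to bound a single score by an entropy term and a correction. He then proposed a version for intervals, numbered (14) in his paper. That last step assumes that $s^{(+)}-q^{(+)}$ cannot fall as parents are added, and the resulting inequality can fail. Take three identical binary variables, each value occurring twice. Let $L=\emptyset$, let $U$ contain both variables other than $i$, and let $W$ contain one of them. As $\alpha\to0$ we have $z_i(W)\to-2\log2$. The proposed bound tends to $-\infty$, since its term $\log(\alpha/4)$ diverges and its other terms stay bounded.

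The strongest published bounds known to me are those of Correia, Cussens and de Campos [8], who brought in the atom counts, with $U$ the set of all possible parents. In the present notation their combined bound takes, for each $j$, the smaller of two numbers.

- The first is $-s_j\log r-\max_{u\in A_j}\sum_k\log(1+n_{uk}/a_0)$. Here $s_j$ child values occur in $A_j$, and the sum omits one smallest positive count.
- The second is $\sum_{u\in A_j}\ell(n_u)$ with one term replaced by a number no smaller than $h_{a_0}(n_u)$.

This bound is count-based. It charges for only one atom in each $A_j$. For fixed $r$ and $\alpha$, Lemma 1(b) below shows that its penalty is

$$O\Big(\sum_j\Big[1+\log\Big(1+\max_{u\in A_j}w_u/a_0\Big)\Big]\Big).\tag{4}$$

The aim here is to recover almost all of $\Delta$ in near-linear time.

## 3 Exploiting the geometry of count vectors

The main result is the following. An operation is an exact arithmetic operation, a comparison, or an evaluation of a square root, $\log$ or $\log\Gamma$.

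**Theorem 1** *Fix $r\ge2$, $\alpha>0$ and $0<\varepsilon<1$. From $a_0$ and the lists $(n_u)_{u\in A_j}$, a deterministic algorithm computes in $O(N\log N)$ operations a number $\hat\Delta$ with $(1-\varepsilon)\Delta\le\hat\Delta\le\Delta$. Consequently*

$$z_i(W)\le-NH(i|U)-\hat\Delta\qquad\text{whenever }L\subseteq W\subseteq U,\tag{5}$$

*and $\hat\Delta$ is at least $1-\varepsilon$ times the penalty of every count-based bound.*

The problem resembles facility location, which has near-linear approximation schemes in doubling metrics [7]. Those schemes do not apply directly. Kullback–Leibler divergence is not a power of a metric, and the charge for opening a block depends on its contents.

Several ideas are nevertheless borrowed from geometric clustering: square-root coordinates [5], portals [2], decomposition into independent subproblems [10], choosing the cheapest of several boundaries [13], compression by splitting heavy cubes [12], and Lagrangian relaxation of the number of clusters [15]. The step particular to BDeu is to find one local quantity $\lambda$ which controls both the cost of cutting out a region (Lemma 2) and the number of blocks inside it (Lemma 3).

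Throughout, $0<a\le\alpha$ and $\|\cdot\|$ is the maximum norm. Squares and square roots of vectors are taken coordinatewise. Implied constants depend only on $r$ and $\alpha$, except in running times, where they may depend on any fixed parameter.

### 3.1 The cost of one block

Put $R(n)=\ell(n)-h_a(n)$, $d(s,t)=s\log(s/t)-s+t$ and $D(p\Vert y)=\sum_kd(p_k,y_k)$. The inequality $\log x\le x-1$ gives

$$(\sqrt s-\sqrt t)^2\le d(s,t)\le(s-t)^2/t .$$

For non-empty $B$ and any positive vector $y$,

$$c_a(B)=R(n_B)+\sum_{u\in B}w_uD(p_u\Vert p_B)\le R(n_B)+\sum_{u\in B}w_uD(p_u\Vert y),\tag{6}$$

since the two sums differ by $|n_B|D(p_B\Vert y)\geq 0$.

**Lemma 1** *Let $n\neq0$ be a count vector and put $n'=|n|-\max_kn_k$.*

*(a) $R(n)\ge c_0:=(r-1)/(8r^2(1+\alpha))$.*

*(b) $R(n)=\Theta\big(1+a\log|n|+\log(1+n'/a)\big)$.*

*(c) Suppose the count vector $m$ has $|m|\ge|n|$, the same support as $n$, and proportions within a factor 4 of those of $n$. Then $R(m)\le R(n)+O(1+\log(|m|/|n|))$.*

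*(d) If $n_B=n$ and $\mu\ge1$, then $-a|n|\le c_{a/\mu}(B)-c_a(B)\le(r-1)\log\mu$. If $n'=0$, the difference is at most $0$.*

*Proof.* (a) Let $p=n/|n|$ and $Y=(p_1-\theta_1)^2/4\le D(p\Vert\theta)$. Then

$$e^{-R(n)}=\mathbb Ee^{-|n|D(p\Vert\theta)}\le\mathbb Ee^{-Y}\le1-\mathbb EY/2\le1-\operatorname{Var}(\theta_1)/8,$$

and $\operatorname{Var}(\theta_1)=(r-1)/(r^2(1+a))$.

(b), (c) For $t\ge1$ and $0<b\le\alpha$, Stirling's formula gives

$$\log\frac{\Gamma(t+b)}{\Gamma(b)}=(t+b-\tfrac12)\log t-t+\log b+O(1).$$

So if $n$ has $s$ positive entries,

$$R(n)=(s-1)\log\frac1a+s\log r+\Big(\frac12-\frac ar\Big)\sum_{n_k>0}\log n_k-\Big(\frac12-a\Big)\log|n|+O(s).\tag{7}$$

The constant in (7) depends only on $\alpha$. Part (c) follows because $\log(m_k/n_k)=\log(|m|/|n|)+O(1)$ on the support.

For (b), order the counts so that $n_1\ge n_2\ge\cdots$. Then (7) becomes

$$R(n)=(s-1)\log\Big(1+\frac1a\Big)+\frac12\sum_{k=2}^s\log n_k+\frac ar\sum_{k=2}^r\log\frac{|n|}{\max(n_k,1)}+O(1).$$

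This gives the upper bound. All displayed summands are non-negative, so for the lower bound keep just the first term and the terms with $k=2$. Now use $n'\le rn_2$ and $a\le\alpha$, and absorb the $O(1)$ by (a).

(d) We have

$$\frac{\partial c_a(B)}{\partial\log a}=\sum_{l=0}^{|n|-1}\frac a{l+a}-\sum_k\sum_{l=0}^{n_k-1}\frac a{rl+a}.$$

Both sums contain a term equal to 1, so the derivative is at most $a|n|$. List the numbers $rl$ of the second sum in increasing order, starting at position 0. The one in position $t$ is at least $t-r+1$, so the derivative is at least $-(r-1)$. If $n'=0$, it is non-negative term by term. Integrating proves (d). ∎

By (1), $h_a$ is convex on non-negative real vectors. Its gradient at $n_B$ is the posterior expectation of $\log\theta$. Write this gradient as $\log y_B$. Jensen's inequality gives $\sum_ky_{Bk}\le1$, so for any probability vector $p$,

$$e_B(p):=\sum_kp_k\log\frac{p_k}{y_{Bk}}=D(p\Vert y_B)+1-\sum_ky_{Bk}\ \ge\ D(p\Vert y_B).$$

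The tangent inequality for $h_a$ shows that every set $B'$ of atoms satisfies

$$c_a(B')\le c_a(B)+\sum_{u\in B'\setminus B}w_ue_B(p_u)-\sum_{u\in B\setminus B'}w_ue_B(p_u).\tag{8}$$

In particular, cost is monotone under inclusion, and $\sum_{u\in B}w_ue_B(p_u)\le c_a(B)$.

By (8), atoms with the same proportions $p$ can all be moved to a block minimising $e_B(p)$ without raising the cost of a partition. Since $\ell$ is additive on proportional vectors, merging such atoms leaves every $C_a(A_j,K)$ unchanged. Do this once, by sorting. With $x_u=\sqrt{p_u}$, we then have

$$|A_j|=O\big(N_j^{r/(r+1)}\big),\qquad\|x_u-x_{u'}\|\ge\frac1{2N_j^2}\quad\text{for distinct }u,u'\in A_j.\tag{9}$$

For the first claim, at most $(t+1)^r$ atoms weigh at most $t$, and at most $N_j/t$ weigh more; take $t=N_j^{1/(r+1)}$. For the second, distinct fractions with denominators at most $N_j$ differ by at least $N_j^{-2}$.

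Until Section 3.4, all atoms belong to one set $A_j$, and "polylog" means $(\log 2N_j)^{O(1)}$ up to a constant factor.

### 3.2 Cutting out a region

Fix $\beta\ge0$. The *price* of a partition is its cost plus $\beta$ times its number of blocks. Let $F(X)$ be the least price of a partition of $X$. The function $F$ is monotone and subadditive.

For $\xi\in[0,1]^r$ and $0<\rho\le1$, let $Q(\xi,\rho)$ be the set of atoms with $\|x_u-\xi\|\le\rho$. Let $\sigma(\xi)$ be the second largest coordinate of $\xi$, and put

$$\lambda(\xi,\rho)=\beta+1+\log(1+1/a)+a\log(1/\rho)+\log(1+\sigma(\xi)/\rho).$$

**Lemma 2** *For $0<\delta\le1$ there is a constant $P=P(r,\alpha,\delta)\ge1$ with the following property. If $X\subseteq Q(\xi,2\rho)$, and $\|x_u-x_{u'}\|\ge\delta\rho$ for all $u\in X$ and $u'\in Y$, then*

$$F(X)+F(Y)\le F(X\cup Y)+P\lambda(\xi,\rho).$$

*Proof.* Label the coordinates so that $\xi_1$ is largest. Put

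$$\tau=\frac{\delta\rho}4,\quad g=\frac\tau{16r},\quad S=\sigma(\xi)+3\rho,\quad\zeta_u=\max_{k\ge2}x_{uk},\quad\psi_u=\rho^2\Big(1+\frac{\zeta_u^2}{S^2}\Big).$$

A *portal* is a point within $3\rho$ of $\xi$ whose coordinates are positive multiples of $g$. There are $O(\delta^{-r})$ portals.

Take a partition of $X\cup Y$ of least price. Call a block $B$ *inner* if $\sqrt{y_B}$ is within $2\tau$ of some $x_u$ with $u\in X$. Evict the atoms of $Y$ from inner blocks, and the atoms of $X$ from the other blocks. We claim that for each $u$ evicted from $B$, some portal $v$ satisfies

$$D(p_u\Vert v^2)\le D(p_u\Vert y_B)-\delta^2\psi_u/80.\tag{10}$$

The derivative of $d(x^2,s^2)$ in $s$ is $2(s^2-x^2)/s$. It has the sign of $s-x$ and absolute value at least $2|s-x|$. It is at most $4(s-x)$ when $s\ge x$.

Suppose $u\in X$. Then $D(p_u\Vert y_B)\ge4\tau^2$. Round each coordinate of $x_u$ up to the next multiple of $g$. This gives a portal $v$ with $D(p_u\Vert v^2)\le2rg^2\le\tau^2$. As $\psi_u\le2\rho^2$, (10) follows.

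Suppose $u\in Y$. Then $t=\|x_u-\sqrt{y_B}\|\ge2\tau$. Starting from $\sqrt{y_B}$, move by $\tau$ towards $x_u$ in every coordinate where the gap is at least $2\tau$. Let $G$ be the resulting fall in divergence. The coordinate with gap $t$ shows that $G\ge\tau t$. Also $G\ge\delta^2\psi_u/40$, as the following two cases show.

- If $\zeta_u\le2S$, then $\psi_u\le5\rho^2$ and $G\ge2\tau^2=\delta^2\rho^2/8$.
- If $\zeta_u>2S$, the coordinate attaining $\zeta_u$ rises by $\tau$ and stays at most $S$. Hence $G\ge\frac32\tau\zeta_u^2/S\ge\delta\rho^2\zeta_u^2/S^2\ge\frac45\delta\psi_u$.

Now round the moved point up to the next multiples of $g$. The divergence rises by at most $4rg(t+g)\le\tau t/2\le G/2$. The result is within $2\rho+3\tau+g\le3\rho$ of $\xi$, so it is a portal satisfying (10).

Form new blocks by grouping the evicted atoms by portal and by membership of $X$ or $Y$. Every block now lies in $X$ or in $Y$. For a new block $E$, put $\Psi=\sum_{u\in E}w_u\psi_u$. Then

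$$|n_E|\le\Psi/\rho^2,\qquad n_E'\le r\sum_{u\in E}w_u\zeta_u^2\le r\Psi(S/\rho)^2 .$$

Lemma 1(b) gives $\beta+R(n_E)=O(\lambda+\log(1+\Psi))$, where $\lambda=\lambda(\xi,\rho)$. By (8), evicting $u$ saved at least $w_uD(p_u\Vert y_B)$. By (6) and (10), the net rise in price due to $E$ is therefore at most

$$O(\lambda+\log(1+\Psi))-\delta^2\Psi/80 .$$

Since $\lambda\ge1$, this is at most $\lambda$ times a constant depending on $r,\alpha,\delta$. Summing over the $O(\delta^{-r})$ new blocks completes the proof. ∎

**Lemma 3** *If $X\subseteq Q(\xi,2\rho)$, every partition of $X$ of least price has $O(1+F(X)/\lambda(\xi,\rho))$ blocks.*

*Proof.* Put $\eta=c_0/(288r)<1/64$, and call a block *light* if $|n_B|\le\eta/\rho^2$. For any non-empty $B\subseteq X$, the point $x_B=\sqrt{p_B}$ is within $2\rho$ of $\xi$.

Proportional atoms have been merged, so at most $r$ blocks have $n_B'=0$. Any other block which is not light has

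$$|n_B|>\eta/\rho^2,\qquad n_B'\ge1,\qquad n_B'\ge|n_B|\sigma(x_B)^2\ge\eta\max(\sigma(\xi)/\rho-2,0)^2 .$$

Its price is $\Omega(\lambda)$ by Lemma 1(b). So there are $O(F(X)/\lambda)$ such blocks.

Suppose there are $J\ge1$ light blocks, with union $E$. If $B$ is light and $n_{Bk}\ge1$, then $x_{Bk}\ge8\rho$. The points $x_B$ and $x_E$ are all within $4\rho$ of one another. Thus the light blocks share one support, on which $x_{Ek}/x_{Bk}\in[\frac12,\frac32]$. Summing over that support,

$$D(p_B\Vert p_E)\le\sum_k(x_{Bk}-x_{Ek})^2(1+x_{Bk}/x_{Ek})^2\le144r\rho^2 .$$

Merging the light blocks changes the cost by

$$\sum_B|n_B|D(p_B\Vert p_E)+R(n_E)-\sum_BR(n_B)\le\frac{c_0J}2+O(1+\log J)-c_0(J-1).$$

Here Lemma 1(c) compares $E$ with the heaviest light block, and Lemma 1(a) is applied to the others. Optimality makes this change non-negative, so $J=O(1)$. ∎

### 3.3 Computing near-optimal partitions

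A bounded number of blocks is handled with the following result.

**Theorem 2** *(From [14].) Fix $r$ and $K$. Given $m$ vectors in $\mathbb Z^r$, associate with each ordered partition of them into $K$ possibly empty parts the $r\times K$ matrix of part sums. The vertices of the convex hull of these matrices can be listed in $m^{O(1)}$ arithmetic operations.*

**Lemma 4** *For fixed $K$ and $\delta>0$, a number between $C_a(X,K)$ and $(1+\delta)C_a(X,K)$ can be computed in $|X|\cdot\mathrm{polylog}$ operations.*

*Proof.* Assume $X\ne\emptyset$. Fix an optimal partition, of cost $C\ge c_0$, and let $B(u)$ be the block containing $u$. By (8),

$$V:=\sum_uw_u\|x_u-\sqrt{y_{B(u)}}\|^2\le\min(C,N_j).$$

Let $\hat V=O(C)$ be the least power of two which is at least $\max(V,1)$. Suppose for now that $\hat V$ is known. Choose a small constant $\eta\le1/3$ and put $\gamma=\eta/\log(N_j/\eta)$.

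Start from the cube $[0,2)^r$. Whenever a cube of side $t$ holds atoms of total weight $w$ with $wt^2>\gamma^{r+2}\hat V$, split it into $2^r$ equal cubes. This takes $O(\log(N_j/\eta))$ levels.

At each level, $O(K\gamma^{-r})$ cubes are within $t/\gamma$ of some $\sqrt{y_B}$. Every other split cube contributes more than $\gamma^r\hat V$ to $V$, so there are at most $\gamma^{-r}$ of those. Hence there are $O(K\gamma^{-r}\log(N_j/\eta))$ final cubes. If $t_u$ is the side of the final cube containing $u$, then $\sum_uw_ut_u^2=O(K\eta^2C)$.

Divide the atoms of each final cube into groups so that, within a group and for each $k$, the $p_{uk}$ are all zero or all within a factor $1+\eta$ of one another. Positive proportions are at least $1/N_j$, so polylog groups suffice in total.

Let $s$ and $s'=(1+\kappa)s$ be corresponding positive proportions of two atoms $u,u'$ in one group. Then $|\kappa|\le\eta$ and $s\kappa^2\le6t_u^2$. For $y>0$ and $b=\log(s/y)$,

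$$d(s',y)=d(s,y)+d(s',s)+\kappa sb,\qquad d(s,y)=s(b-1+e^{-b})\ge\tfrac s3\min(b^2,|b|).$$

Also $d(s',s)\le s\kappa^2$ and $|\kappa b|\le\eta\min(b^2,|b|)+\kappa^2/\eta$. Summing over coordinates gives, for every block $B$,

$$e_B(p_{u'})\le(1+3\eta)e_B(p_u)+O(t_u^2/\eta).$$

Move each whole group to the block of its member $u$ with least $e_{B(u)}(p_u)$. By (8), the cost rises by at most $3\eta C+O(K\eta C)$. This is at most $\delta C$ when $\eta$ is small enough.

It remains to find the best partition of the groups. This maximises a convex function of the part sums, so Theorem 2 finds its cost in polylog operations.

Finally, try all $O(\log2N_j)$ possible values of $\hat V$, abandoning any trial that exceeds the bound on the number of cubes. Each completed trial returns the cost of a feasible partition. Keep the least. ∎

**Lemma 5** *For fixed $\delta'>0$ and any $\beta\ge0$, a number between $F(A_j)$ and $(1+\delta')F(A_j)$ can be computed in $|A_j|\cdot\mathrm{polylog}$ operations.*

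*Proof.* Let $J$ be a large constant integer and put $\delta=1/(2J)$. Take $P$ from Lemma 2 and put $T=P/\delta$.

For a constant $K_0$ chosen below, let $\hat F(X)$ be the minimum, over $K\le K_0$, of $\beta K$ plus the estimate from Lemma 4. Put $\hat F(\emptyset)=0$. Always $\hat F\ge F$. Moreover $\hat F(X)\le(1+\delta)F(X)$ whenever $X$ has a partition of least price with at most $K_0$ blocks.

*The algorithm.* Start with $Z=A_j$. Let $\rho$ increase through the powers of two, from the largest one below $1/(8N_j^2)$ up to 1. For each $\rho$, visit the points $\xi\in\rho\mathbb Z^r\cap[0,1]^r$ with $Q(\xi,\rho)\ne\emptyset$. If $\hat F(Z\cap Q(\xi,\rho))\ge T\lambda(\xi,\rho)$, make the following *cut*.

1. For $l=1,\dots,J$, let $Y_l$ consist of the $u\in Z$ with $1+(2l-1)\delta<\|x_u-\xi\|/\rho\le1+2l\delta$.
2. Choose $l$ minimising $\hat F(Y_l)$. Put $Y=Y_l$ and $X=Z\cap Q(\xi,(1+(2l-1)\delta)\rho)$.
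3. Remove $X\cup Y$ from $Z$.

Return $\hat F$ of the final $Z$, plus the sum of $\hat F(X)+\hat F(Y)$ over all cuts. By subadditivity this is at least $F(A_j)$.

*All estimates are accurate.* Once scale $\rho$ is finished, $F(Z\cap Q(\xi,\rho))<T\lambda(\xi,\rho)$ at every point of its grid. Indeed, either the test failed or the set is empty, and $Z$ only shrinks.

The set $Q(\xi,2\rho)$ is covered by at most $9^r$ sets $Q(\xi',\rho/2)$, with $\xi'$ on the previous grid and $\|\xi'-\xi\|\le2\rho$. For these points $\lambda(\xi',\rho/2)=O(\lambda(\xi,\rho))$. So throughout every scale after the first,

$$F(Z\cap Q(\xi,2\rho))=O(T\lambda(\xi,\rho)).\tag{11}$$

At the first scale, $Q(\xi,2\rho)$ contains at most one atom, by (9). The final $Z$ lies in $Q(0,1)$ and has $F(Z)<T\lambda(0,1)$. By Lemma 3, a suitable $K_0=O(T)$ therefore gives $\hat F\le(1+\delta)F$ on every set evaluated.

*Each cut loses little.* At a cut, $F(X)\ge T\lambda/(1+\delta)\ge T\lambda/2$. At the first scale $Y$ is empty. At later scales the sets $Y_l$ are $\delta\rho$ apart, so repeated use of Lemma 2, together with (11), gives

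$$\sum_lF(Y_l)\le O(T\lambda)+JP\lambda=O(T\lambda).$$

Hence $\hat F(Y)=O(\delta T\lambda)=O(\delta F(X))$.

Let $Z'$ be what remains of $Z$ after the cut. It is at distance at least $\delta\rho$ from $X$. Monotonicity and Lemma 2 give

$$F(Z)\ge F(X)+F(Z')-P\lambda\ge(1-2\delta)F(X)+F(Z').$$

Summing over cuts shows that the output is at most $(1+O(\delta))F(A_j)$. The implied constant does not depend on $J$, so a large enough $J$ gives the required accuracy.

There are $O(\log2N_j)$ scales. At each one, an atom lies in $O(1)$ of the sets $Q(\xi,2\rho)$, and these are found by binary search and sorting. The running time now follows from Lemma 4. ∎

### 3.4 Proof of Theorem 1

In (3), the integer $K$ both limits the number of blocks and fixes the prior. Its effect through the prior is only logarithmic, which lets us relax the limit by a constant factor when $K$ is large.

Put $\delta=\varepsilon/4$ and $M=\lceil2/\delta\rceil$. For $a=a_0/K$, Lemma 1(b) gives $c_a(B)=\Omega(\log(1+K/\alpha))$ whenever $n_B'>0$. So by Lemma 1(d) there is a constant integer $K_1$ such that every block satisfies

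$$c_{a_0/(\mu K)}(B)\le(1+\delta)\,c_{a_0/K}(B)\qquad(K\ge K_1,\ 1\le\mu\le M).\tag{12}$$

Let $K_2$ be the least power of two which is at least $\max(K_1,N,\alpha N/(\delta c_0))$. Let $\mathcal K$ consist of $1,\dots,K_1$ and the powers of two up to $K_2$. Then

$$\min_{K\in\mathcal K}\Delta_K\le(1+\delta)\Delta.\tag{13}$$

To see this, consider any $K>K_1$. If $K\le K_2$, round it up to a power of two and use (12). If $K>K_2$, replace it by $K_2$. This is allowed because no partition has more than $N$ blocks. By Lemma 1(a) and (d), the cost of each block rises by at most $\alpha N/K_2\le\delta c_0$, and hence by a factor of at most $1+\delta$.

For each $K\in\mathcal K$ we compute a number $E_K$ with

$$(1-3\delta)\Delta\le E_K\le\Delta_K.\tag{14}$$

For $K\le K_1$, add the estimates of Lemma 4 over $j$ and divide by $1+\delta$.

For $K>K_1$, put $a=a_0/K$ and $C_j'=C_a(A_j,MK)$. Let $\Phi_\beta$ be the estimate of $F(A_j)$ from Lemma 5 with accuracy $\delta$. For every $\beta\ge0$,

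$$\frac{\Phi_\beta}{1+\delta}-\beta K\le F(A_j)-\beta K\le C_a(A_j,K).\tag{15}$$

Suppose that $\delta C_j'/2\le\beta K\le\delta C_j'$. A partition with at most $MK$ blocks costs at least $C_j'$. One with more blocks has price at least $\beta MK\ge C_j'$. So $F(A_j)\ge C_j'$, and the left side of (15) is at least $(1-2\delta)C_j'$.

If some atom of $A_j$ has two positive counts, then (6) and Lemma 1(b) give

$$C_j'=\Omega(1+\log(1+1/a)),\qquad C_j'\le c_a(A_j)=O(N_j+\log(1+1/a)).$$

So one of the values $\beta=\delta2^{-t}c_a(A_j)/K$, for $t=0,\dots,O(\log2N_j)$, is suitable. Try them all and keep the largest left side of (15). If no atom has two positive counts, then $|A_j|\le r$ and we compute $C_a(A_j,K)$ exactly.

In either case we obtain a number between $(1-2\delta)C_j'$ and $C_a(A_j,K)$. Let $E_K$ be the sum of these numbers over $j$. By (12), $(1+\delta)\sum_jC_j'\ge\Delta_{MK}\ge\Delta$, which proves (14).

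Return $\hat\Delta=\min_{K\in\mathcal K}E_K/(1+\delta)$. By (13) and (14), $(1-4\delta)\Delta\le\hat\Delta\le\Delta$. By (9), each $K$ takes

$$O\Big(\sum_jN_j^{r/(r+1)}(\log2N_j)^{O(1)}\Big)=O(N)$$

operations, and $|\mathcal K|=O(\log N)$. ∎

## 4 How much is gained, and can $r$ be unbounded?

The smaller of (5) and the bound of [8] is valid and never worse than either. The gain can be polynomial in $N$.

**Proposition 1** *For fixed $r$, $\alpha$ and $\varepsilon$, there are arbitrarily large datasets on which $\hat\Delta=\Omega(N^{(r-1)/(r+1)})$ while the penalty of [8] is $O(\log N)$.*

*Proof.* Let $L=\emptyset$. Take one atom with counts $tg$ for each $g\in\mathbb N^r$ with $|g|=t$. There are $\Theta(t^{r-1})$ atoms, each of weight $t^2$, so $N=\Theta(t^{r+1})$.

The points $x_u$ are at least $1/(2t)$ apart. So all but at most one atom of a block $B$ are at distance at least $1/(4t)$ from $\sqrt{p_B}$. By (6), $c_a(B)\ge c_0+(|B|-1)/16$ for every $a\le\alpha$. Hence $\Delta=\Omega(t^{r-1})$. The other claim follows from (4). ∎

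The restriction to fixed $r$ cannot simply be dropped. The next proof adapts the vertex cover reduction of Awasthi et al. [3] for $k$-means. Cicalese and Laber [6] prove a related hardness result for entropy clustering.

**Theorem 3** *Fix $\alpha$ and let $r$ be part of the input. Unless P = NP, there is an $\varepsilon>0$ for which no algorithm running in time polynomial in $N$ and $r$ always returns a number in $[(1-\varepsilon)\Delta,\Delta]$.*

*Proof.* For some constant greater than 1, it is NP-hard to approximate within that factor the vertex cover number $\mathrm{vc}$ of graphs of maximum degree 3 [4]. Such a graph has at most $3\,\mathrm{vc}$ edges. Subdividing every edge twice raises $\mathrm{vc}$ by the number of edges, so hardness persists for triangle-free graphs of maximum degree 3.

Let $G$ be such a graph, with $r$ vertices and $m$ edges, where $r$ is large. In this proof implied constants depend only on $\alpha$. For a large constant integer $b$, put $M=r^b$ and $\kappa=\frac38(r-1)\log M$. Choose an integer $s$ with $s^2/(2M)=(1+o(1))\kappa$, so that $s=o(M)$.

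Let $L=\emptyset$. Give each edge $e$ an atom with counts $(M,\dots,M)+s\chi_e$, where $\chi_e$ indicates the endpoints of $e$. Then $N$ is polynomial in $r$.

Suppose a block $B$ has $t$ edges and $\nu$ pairs of disjoint edges. If $\bar\chi$ is the mean of its vectors $\chi_e$, then

$$\sum_{e\in B}\|\chi_e-\bar\chi\|_2^2=2t-\frac{t^2+t-2\nu}t=t-1+\frac{2\nu}t .$$

For $x,y\in[M,M+s]$, Taylor's theorem gives $d(x,y)=(1+o(1))(x-y)^2/(2M)$. All atoms have equal weight, so the divergence term in (6) is $(1+o(1))\kappa(t-1+2\nu/t)$. For $a=\alpha/K$, formula (7) gives $R(n_B)=\frac43\kappa+(r-1)\log K+O(r\log r)$. Therefore

$$c_{\alpha/K}(B)=(1+O(1/b))\,\kappa\Big(t+\frac13+\frac{2\nu}t\Big)+(r-1)\log K .$$

Next, $\mathrm{vc}(B)\le1+6\nu/t$. If $\nu=0$, then $B$ is a star and this is clear. Otherwise fix two disjoint edges. At most two edges meet both, so $\nu\ge\max(1,t-3)\ge t/4$. Some edge is disjoint from at most $2\nu/t$ others, so $\mathrm{vc}(B)\le2+2\nu/t\le1+6\nu/t$.

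Thus, over any partition, the quantities $t+\frac13+2\nu/t$ sum to at least $m+\mathrm{vc}(G)/3$. A partition into $K=\mathrm{vc}(G)$ stars attains this, and has $(r-1)\log K=O(\kappa/b)$. Hence

$$\Delta=(1+O(1/b))\,\kappa\,\big(m+\mathrm{vc}(G)/3\big).$$

Since $m\le3\,\mathrm{vc}(G)$, the supposed algorithm would determine $\mathrm{vc}(G)$ within a factor $1+O(\varepsilon+1/b)$. For small $\varepsilon$ and large $b$, this is NP-hard. ∎

## 5 Consequences for pruning the search for parent sets

A constructed example shows that the larger penalty can reduce a superpolynomial search to a polynomial one.

**Proposition 2** *For fixed $r$ and $\alpha$, there are arbitrarily large datasets with $N$ records and $O(N)$ variables on which $O(N)$ evaluations of (5), with $\varepsilon=1/4$, discard every non-empty parent set. On the same data, $N^{\Omega(\log N)}$ parent sets survive the bound of [8].*

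*Proof.* Take $t$ binary variables and the child, and include each of the $N=r2^t$ joint instantiations once. Add $N$ copies of the first binary variable, and let $U$ contain every variable except $i$. Each atom has counts $(1,\dots,1)$, so $H(i|U)=\log r$. By (7),

$$z_i(\emptyset)=-N\log r-\tfrac{r-1}2\log N+O(1).$$

If $L$ is a singleton, there are two sets $A_j$, and each merges into one atom with all counts $N/(2r)$. So (7) gives $\Delta\ge(r-1)\log N-O(1)$. Since $\hat\Delta\ge\frac34\Delta$, the bound (5) is below $z_i(\emptyset)$ for large $N$. Applying it to each singleton discards every non-empty parent set.

If $L$ consists of $l$ of the copies, then (4) is $O(l+1)$. So for some constant $c>0$, the bound of [8] exceeds the best score $z_i(\emptyset)$ whenever $l\le c\log N$. There are $N^{\Omega(\log N)}$ such sets. ∎

Two limitations remain. First, if $U$ determines the child in the data, then taking one block per child value and letting $K\to\infty$ gives $\Delta\le s^{(+)}(L)\log r$. On such data no count-based bound, including (5), improves on that of de Campos and Ji. Second, the constants in Theorem 1 grow very quickly with $r$ and $1/\varepsilon$. The algorithm has not been implemented, and whether a simpler variant saves time on benchmark data is open.
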